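# Approximate Maximum Principle for Multistep Approximations of Optimal Control Systems: Characterizations and a Sharp Order Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convergent, irreducible linear multistep methods preserve the Approximate Maximum Principle (AMP). The mesh is uniform, the starting data do not depend on the control, and the dynamics are smooth and globally Lipschitz in the state. The AMP holds at every mesh point for all smooth free-endpoint problems if and only if the method is strongly stable and its convolution weights are positive from the first nonzero one on. A weighted mean version holds for all problems with Lipschitz costs and endpoint inequality constraints if and only if the characteristic roots of modulus one form a group and all growth parameters equal one. If the optimal controls are assumed proper, the AMP holds for every method. Finally, among methods of the first class with at most $k$ steps and spurious roots of modulus at most $r<1$, the largest classical order is $\min\{k,\sqrt{k/(1-r)}\}$ up to absolute constant factors.

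**Mathematics Subject Classification.** 49K15, 49M25, 49J52, 65L06.

*Keywords and phrases.* Discrete approximations, maximum principles, linear multistep methods, order barriers.

## 1. Introduction

The *Pontryagin Maximum Principle* needs no convexity assumptions. For the problem

$$(P)\quad\begin{cases}\text{minimize }\varphi_0(x(T))\ \text{ subject to}\\ \dot x(t)=f(x(t),u(t),t),\quad u(t)\in U(t)\ \text{ a.e. on }[0,T],\\ x(0)=x^0\in\mathbb R^n,\qquad \varphi_i(x(T))\le0,\quad i=1,\dots,l,\end{cases}$$

it says that an optimal control maximizes $H(x,p,u,t):=\langle p,f(x,u,t)\rangle$ over $U(t)$ along a suitable adjoint arc. Discretization in time can destroy this conclusion. Its substitute is the *Approximate Maximum Principle* (AMP), in which the maximum is attained up to an error that vanishes with the stepsize.

For the Euler scheme, Gabasov and Kirillova [6] proved the AMP for smooth free-endpoint problems, with no assumption on the optimal controls. Mordukhovich [13] treated endpoint constraints when the optimal controls are *proper*, that is, asymptotically continuous from one side. Mordukhovich and Shvartsman showed that this assumption cannot be dropped [14]. They then obtained an AMP for nonsmooth costs and constraints by placing the transversality condition at the limit of the optimal endpoints [15].

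It is remarked in [15], without details, that the results extend to other schemes, including those of higher order. This suggests a question: *which schemes obey the AMP when nothing is assumed about the optimal controls, and how high can their order be?* We answer it for linear multistep methods. With $h:=T/N$ and $t_j:=jh$, the discrete problems are

$$(P_N)\quad\begin{cases}\text{minimize }\varphi_0(x_N)\ \text{ subject to}\\ \displaystyle\sum_{i=0}^k\alpha_ix_{j-i}=h\sum_{i=0}^k\beta_if_{j-i},\quad j=0,\dots,N,\\ f_j=f(x_j,u_j,t_j),\quad u_j\in U(t_j)\ \text{ for }j\ge0,\\ \varphi_i(x_N)\le0,\quad i=1,\dots,l,\end{cases}$$

where the terms with negative indices are prescribed.

For proper controls the remark in [15] is correct, whatever convergent method is used (Theorem 3.3). Properness, however, can conceal a failure of the scheme. The fourth-order Milne–Simpson method, applied to a linear problem with the unique solution $u\equiv0$, produces optimal controls that chatter on half of the time interval (Example 6.1). Theorems 3.1 and 3.2 identify the methods for which the AMP needs no such hypothesis. Theorem 3.4 gives the price of the pointwise AMP: if the spurious roots have modulus at most $r$, order $q$ takes about $q+(1-r)q^2$ steps.

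Several earlier results are close to ours.

- Taubert [18] proved convergence of multistep methods for differential inclusions under strong stability and $\beta_i\ge0$.
- For smooth problems without control constraints, Hager [7] found a terminal boundary layer in multistep optimal controls, and Albi, Herty and Pareschi [1] studied the loss of order in the discrete adjoint. Positive weights also appear in Hager's theory of Runge–Kutta approximations [8].
- Essentially the condition of Theorem 3.1 was found by Spijker [17] in another setting, as a sufficient condition for the existence of a stepsize coefficient for boundedness.
- Methods of arbitrary order with nonnegative coefficients exist [16]. Square-root laws for positive quadrature on equidistant nodes go back to Bernstein; see Wilson [19], and see [5] for positive end corrections. The case $r=0$ of Theorem 3.4 is a relative of these laws.

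To our knowledge, the two characterizations of the AMP and the barrier for general methods, with its sharp dependence on $r$, are new.

Section 2 collects background material, and Section 3 states the results. Section 4 proves the maximum principles, Section 5 proves the barrier, and Section 6 treats specific methods.

## 2. Preliminaries

Let the coefficients be real with $\alpha_0=1$, and put $\rho(z):=\sum\alpha_iz^{k-i}$ and $\sigma(z):=\sum\beta_iz^{k-i}$. By a *method* we always mean a convergent and irreducible one. That is, $\rho(1)=0$, $\rho'(1)=\sigma(1)$, the roots of $\rho$ lie in the closed unit disc, those on the circle are simple, and $\rho,\sigma$ have no common root. Roots of $\rho$ other than $1$ are *spurious*.

Let $Z$ be the set of roots of modulus one. The method is *strongly stable* if $Z=\{1\}$. Dahlquist's *growth parameters* are
$$\mu_z:=\frac{\sigma(z)}{z\rho'(z)}\ne0\quad(z\in Z),\qquad \mu_1=1.$$
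The *weights* $\omega_j$ are defined by
$$\omega(\zeta):=\frac{\sigma(1/\zeta)}{\rho(1/\zeta)}=\sum_{j\ge0}\omega_j\zeta^j.$$
Partial fractions give
$$\omega_j=a_j+\kappa_j,\qquad a_j:=\sum_{z\in Z}\mu_zz^j,\tag{2.1}$$
where $\kappa_j$ decays exponentially. The method is explicit when $\omega_0=0$. It has order at least $q$ when
$$w\,\omega(e^{-w})=1+O(w^q)\quad\text{as }w\to0.\tag{2.2}$$

Put $\nu:=\min\{j:\omega_j\ne0\}$. Only the controls with indices in $J_N:=\{0,\dots,N-\nu\}$ enter $(P_N)$. All sums over control indices are restricted to $J_N$.

We assume that the starting data $x_j,f_j$, $-k\le j<0$, are independent of the control, with $x_j\to x^0$ and $hf_j\to0$ as $N\to\infty$. The Taylor coefficients of $1/\sum\alpha_i\zeta^i$ are bounded, so the scheme can be written as
$$x_j=x^0+e_j+h\sum_{i\le j}\omega_{j-i}f_i,\qquad\max_j|e_j|\to0,\tag{2.3}$$
with $e_j$ independent of the control.

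For a locally Lipschitz function $\varphi$, the Clarke subdifferential [3] is the compact convex set $\partial\varphi(\bar x)$ determined by
$$\max_{\xi\in\partial\varphi(\bar x)}\langle\xi,y\rangle=\limsup_{x\to\bar x,\ s\downarrow0}\frac{\varphi(x+sy)-\varphi(x)}s.\tag{2.4}$$
For sums of strictly differentiable and convex functions, it is the subdifferential used in [15].

We also use the following classical results.

**Dahlquist barrier** ([4]; [9], Section III.3). A $k$-step method has order at most $k+2$, and at most $k$ if it is explicit. Order $k+2$ requires that $k$ be even and that all roots of $\rho$ have modulus one.

**Halász lemma** ([10]; see also [11]). For every $m\ge1$ there is a polynomial $Q$ of degree at most $m$ with $Q(0)=1$, $Q(1)=0$ and $|Q|\le e^{2/m}$ on the unit disc. Averaging $Q(y)$ with $\overline{Q(\bar y)}$ makes its coefficients real.

**Markov inequality.** A polynomial $P$ of degree at most $d$ satisfies $\max_{[0,k]}|P'|\le(2d^2/k)\max_{[0,k]}|P|$.

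**Carathéodory inequality.** If $\operatorname{Re}\sum c_jy^j\le M$ on the unit disc, then $|c_j|\le2(M-\operatorname{Re}c_0)$ for $j\ge1$.

## 3. The main results and discussions

All problems below satisfy these standing assumptions:

- The sets $U(t)$ are nonempty compact subsets of a metric space and are Hausdorff continuous in $t$.
- The mappings $f$ and $\partial f/\partial x$ are continuous, and $\partial f/\partial x$ is bounded.
- The functions $\varphi_0,\dots,\varphi_l$ are locally Lipschitz.

For large $N$, each control then determines one trajectory. By (2.3) and the discrete Gronwall inequality, the trajectories are uniformly bounded. An equality constraint relaxed by a fixed tolerance, as in [15], is a pair of inequality constraints.

An *optimal sequence* consists of optimal processes $(\bar x_j,\bar u_j)$ of $(P_N)$, for infinitely many $N$, whose endpoints $\bar x_N$ converge to some $\bar x$. We suppress the dependence of the processes on $N$. Following [15], we take multipliers at the limit point:
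$$\Xi:=\Big\{\sum_{i=0}^l\lambda_i\xi_i\ \Big|\ \xi_i\in\partial\varphi_i(\bar x),\ \lambda_i\ge0,\ \sum_{i=0}^l\lambda_i=1,\ \lambda_i\varphi_i(\bar x)=0\text{ for }i\ge1\Big\}.$$
For $\xi\in\Xi$, the *adjoint system* is
$$p_j=p_{j+1}+h\,\omega_{N-j}\frac{\partial H}{\partial x}(\bar x_j,p_{j+1},\bar u_j,t_j),\quad j\in J_N,\qquad p_{N-\nu+1}=-\xi.\tag{3.1}$$
The error in the maximum condition is
$$D_j:=\max_{v\in U(t_j)}H(\bar x_j,p_{j+1},v,t_j)-H(\bar x_j,p_{j+1},\bar u_j,t_j)\ge0.$$
An optimal sequence satisfies the *AMP*, respectively the *mean AMP*, if $\xi=\xi^N\in\Xi$ can be chosen so that
$$\max_{j\in J_N}D_j\to0,\qquad\text{respectively}\qquad h\sum_{j\in J_N}|\omega_{N-j}|D_j\to0.$$
The first property implies the second. For the Euler scheme the weights are $0,1,1,\dots$, and the first property is the AMP of [15].

Both properties can be tested on one family of linear problems, indexed by $\theta\in\mathbb R$:
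$$(Q_\theta)\quad\begin{cases}\text{minimize }x(1)\ \text{ subject to}\\ \dot x=\theta y+\big(1-\theta(1-t)\big)u,\quad\dot y=u,\quad 0\le u\le1,\\ x(0)=y(0)=0.\end{cases}$$
Here $x(1)=\int_0^1u\,dt$, so the unique optimal control is $u\equiv0$.

**Theorem 3.1** (AMP at every mesh point). *For a given method, the following are equivalent.*

(a) *The AMP holds for every optimal sequence of every problem with $l=0$ and $\varphi_0\in C^1$.*

(b) *The AMP holds for every optimal sequence of every $(Q_\theta)$.*

(c) *The method is strongly stable and $\omega_j>0$ for all $j\ge\nu$.*

**Theorem 3.2** (mean AMP for nonsmooth constrained problems). *For a given method, the following are equivalent.*

(a) *The mean AMP holds for every optimal sequence of every problem.*

(b) *The mean AMP holds for every optimal sequence of every $(Q_\theta)$.*

(c) *For some $m\ge1$, the set $Z$ is the group of $m$-th roots of unity, and $\mu_z=1$ for all $z\in Z$.*

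Condition (c) of Theorem 3.2 means that
$$a_j=m\ \text{ if }m\mid j,\qquad a_j=0\ \text{ otherwise}.\tag{3.2}$$
The mean AMP then says that, for each $\varepsilon>0$, we have $D_j\le\varepsilon$ at all but $o(N)$ of the indices $j\equiv N\pmod m$. Every strongly stable method qualifies, and so do some others (Example 6.3).

We use properness [13, 15] in the following uniform form. The controls are *proper* if, for every $L\in\mathbb N$ and $\varepsilon>0$ and all large $N$, each $j\in J_N$ is an endpoint of an interval of $L$ consecutive indices in $J_N$ on which $\bar u_i$ stays within $\varepsilon$ of $\bar u_j$.

**Theorem 3.3** (AMP for proper controls). *For every method and every problem, each optimal sequence with proper controls satisfies the AMP.*

Call a method *AMP-stable* if it satisfies the conditions of Theorem 3.1. For $k\ge1$ and $0\le r<1$, let $q(k,r)$ be the largest order of an AMP-stable method with at most $k$ steps whose spurious roots have modulus at most $r$.

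**Theorem 3.4** (order barrier). *There are absolute constants $c,C>0$ such that*
$$c\min\Big\{k,\sqrt{\frac k{1-r}}\Big\}\le q(k,r)\le C\min\Big\{k,\sqrt{\frac k{1-r}}\Big\}.$$
*The lower bound is achieved by explicit methods. If $k(1-r)\le c$, then $q(k,r)=k+1$, and the class contains an explicit method of order $k$.*

Thus AMP-stable methods reach Dahlquist's bound $k+1$ for strongly stable methods, but only with a spurious root within $O(1/k)$ of the unit circle. For fixed $r$, their order grows like $\sqrt k$. Order here means the classical order (2.2). We assert no convergence rate for the optimal controls.

**Remark 3.5** (choice of the adjoint system). Theorems 3.1 and 3.3 remain true if the factor $\omega_{N-j}$ is deleted from (3.1). By (2.1), this changes $p_j$ by $O(h)$ for strongly stable methods, and also for every method on $(Q_\theta)$. For proper controls the change is $o(1)$, by (4.6) below.

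## 4. Proofs of the maximum principles

Fix an optimal sequence and put
$$A_j:=\frac{\partial f}{\partial x}(\bar x_j,\bar u_j,t_j),\qquad\Delta_j(v):=f(\bar x_j,v,t_j)-f(\bar x_j,\bar u_j,t_j).$$
For large $N$, define matrices backward in time by
$$\Phi_i=\omega_{N-i}I+h\sum_{j\ge i}\omega_{j-i}\Phi_jA_j,\qquad\Psi_i=I+h\sum_{j\ge i}\omega_{N-j}\Psi_{j+1}A_j.\tag{4.1}$$
Both families are uniformly bounded by Gronwall's inequality. The solution of (3.1) is $p_j=-\Psi_j^{\top}\xi$, so
$$D_j=-\min_{v\in U(t_j)}\langle\xi,\Psi_{j+1}\Delta_j(v)\rangle.\tag{4.2}$$
The first lemma shows that $\Phi_i$ gives the actual effect of a needle variation.

**Lemma 4.1** (needle variations). *Let a control $u$ differ from $\bar u$ on a set $\mathcal I\subset J_N$ with $h|\mathcal I|\le s$. Then, uniformly in large $N$ and in $u$,*
$$x_N-\bar x_N=h\sum_{i\in\mathcal I}\Phi_i\Delta_i(u_i)+o(s)\quad\text{as }s\to0.$$

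*Proof.* Put $y_j:=x_j-\bar x_j$ and $g_j:=f_j-\bar f_j$, so that $y_j=h\sum_{i\le j}\omega_{j-i}g_i$. Since $|g_i|\le C|y_i|+C\mathbf 1_{\mathcal I}(i)$, Gronwall's inequality gives $\max|y_j|=O(s)$. Hence $g_i-A_iy_i$ equals $\Delta_i(u_i)+O(s)$ on $\mathcal I$ and $o(s)$ off $\mathcal I$.

Multiply the first equation in (4.1) on the right by $hg_i$ and sum over $i$. This gives $y_N=h\sum_i\Phi_i(g_i-A_iy_i)$, and the claim follows. □

**Lemma 4.2** (comparison with the adjoint system). *If (3.2) holds, then $\Phi_i=\omega_{N-i}\Psi_{i+1}+O(h)$ uniformly in $i\in J_N$.*

*Proof.* Substituting $\omega_{N-i}\Psi_{i+1}$ for $\Phi_i$ in (4.1) leaves the residual
$$h\sum_{j>i}(\omega_{N-i}-\omega_{j-i})\,\omega_{N-j}\Psi_{j+1}A_j+O(h).$$
By (3.2), $(a_{N-i}-a_{j-i})a_{N-j}=0$. Each summand is therefore $O(|\kappa_{N-i}|+|\kappa_{j-i}|+|\kappa_{N-j}|)$. There are at most $N-i$ summands, so the residual is $O(h)$. Gronwall's inequality completes the proof. □

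The next lemma is a version of the separation argument of [13, 15].

**Lemma 4.3** (multipliers). *Let $\Omega\subset\mathbb R^n$ be nonempty, convex and compact. Suppose that for each $y\in\Omega$ and $\varepsilon>0$ there are infinitely many $N$ for which some control has an endpoint $\bar x_N+sy'$ with $0<s<\varepsilon$ and $|y'-y|<\varepsilon$. Then some $\xi\in\Xi$ satisfies $\langle\xi,y\rangle\ge0$ for all $y\in\Omega$.*

*Proof.* Call $i$ active if $i=0$ or $\varphi_i(\bar x)=0$. Then $\Xi$ is the convex hull of the subdifferentials of the active functions, and it is compact. If the conclusion fails, the minimax theorem gives $y\in\Omega$ with $\max_{\xi\in\Xi}\langle\xi,y\rangle<0$.

By (2.4) and Lipschitz continuity, $\varphi_i(\bar x_N+sy')<\varphi_i(\bar x_N)$ for all active $i$ when $\varepsilon$ is small and $N$ is large. The other constraints remain strict. This contradicts optimality. □

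We now examine the test problems.

**Lemma 4.4** (test problems). *In the discretization of $(Q_\theta)$ we have $D_j=(1+O(h))\bar u_j$. Up to a term $o(1)$ independent of the control, the cost is $h\sum_jc_ju_{N-j}$, where*
$$c_j=(1-\theta jh)\,\omega_j+\theta h\sum_{i=0}^j\omega_i\omega_{j-i}.\tag{4.3}$$
*Moreover, with $b_j:=\sum_{z\in Z}\mu_z^2z^j$,*
$$c_j=a_j+\theta jh\,(b_j-a_j)+O(h+|\kappa_j|).\tag{4.4}$$

*Proof.* Here $\Xi=\{(1,0)\}$. The partial sums of $\omega_j-1$ are bounded by (2.1), so (3.1) gives $p_{j+1}=(-1,\,-\theta(1-t_j)+O(h))$. The coefficient of $u$ in $H$ is thus $-1+O(h)$, which proves the first claim.

Applying (2.3) to both state variables gives (4.3). By (2.1), the sum in (4.3) equals $jb_j+O(1)$, because pairs of distinct roots contribute bounded geometric sums. This gives (4.4). □

In the sufficiency proofs it is enough to show that every subsequence has a further subsequence along which one fixed $\xi$ works.

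**Proof of Theorem 3.2.** The implication (a)⇒(b) is trivial.

(b)⇒(c). Regard $a_j$ and $b_j$ as real sequences on $\mathbb Z$. Suppose that, for some $i$ and $\theta$,
$$a_i\ne0\qquad\text{and}\qquad a_i+\tfrac\theta2(b_i-a_i)<0.$$
The orbit $(z^j)_{z\in Z}$ of a torus rotation returns with bounded gaps to every neighborhood of $(z^i)_{z\in Z}$. By (4.4), a positive proportion of the indices $j\le N$, all with $jh$ near $1/2$, therefore have $c_j<0$ and $|\omega_j|\ge|a_i|/2$. Every optimal control has $\bar u_{N-j}=1$ at these indices, so the mean AMP fails.

Since $\theta$ is arbitrary, (b) implies that $b_i=a_i>0$ whenever $a_i\ne0$. In particular, $a\ge0$. Let $\mathcal M$ denote the Cesàro mean in $i$. Then $b_j=\mathcal M(a_ia_{j-i})\ge0$, and so $b-a\ge0$ everywhere. Also $\mathcal M(b-a)=\mu_1^2-\mu_1=0$.

A nonnegative trigonometric sum with zero mean vanishes identically, because each coefficient is bounded in modulus by the mean. Hence $\mu_z^2=\mu_z$, that is, $\mu_z=1$ for all $z\in Z$.

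Put $m:=|Z|$. Now $0\le a\le m$, $\mathcal M(a)=1$ and $\mathcal M(a^2)=m$. Thus $a(m-a)$ is nonnegative with zero mean, and therefore
$$\sum_{z,z'\in Z}(zz')^j=m\sum_{z\in Z}z^j\quad\text{for all }j.$$
Comparing frequencies shows that $Z$ is closed under multiplication. It is therefore the group of $m$-th roots of unity.

(c)⇒(a). Along a subsequence, the uniformly bounded convex compact sets
$$\Omega_N:=\operatorname{co}\Big\{h\sum_ja_{N-j}\Psi_{j+1}\Delta_j(v_j)\ \Big|\ v_j\in U(t_j)\Big\}$$
converge in the Hausdorff metric to a set $\Omega$. Let $y\in\Omega$ and choose $y^N\in\Omega_N$ with $y^N\to y$. Write $y^N$ as the expectation of the displayed sum for a random control $(v_j)$ with finitely many values.

Fix $s\in(0,1)$. Independently for each $j$, draw $u_j$ from the law of $v_j$ with probability $s$, and put $u_j=\bar u_j$ otherwise. The vector
$$Y:=h\sum_ja_{N-j}\Psi_{j+1}\Delta_j(u_j)$$
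has mean $sy^N$ and variance $O(h)$. If $\mathcal I$ is the set of changed indices, then $h|\mathcal I|$ has mean at most $s(T+h)$ and variance $O(h)$. For large $N$, Chebyshev's inequality gives a realization with $|Y-sy^N|\le h^{1/3}$ and $h|\mathcal I|\le2sT$. By Lemmas 4.1 and 4.2 and by (2.1), its endpoint is
$$x_N=\bar x_N+sy^N+O(h^{1/3})+o(s).$$
Taking $s$ small and then $N$ large verifies the hypothesis of Lemma 4.3. For the resulting $\xi$, formula (4.2) and $a\ge0$ give
$$0\le h\sum_ja_{N-j}D_j=-\min_{y\in\Omega_N}\langle\xi,y\rangle\le o(1).$$
Since $\big||\omega_j|-a_j\big|\le|\kappa_j|$, the mean AMP follows. □

**Proof of Theorem 3.1.** Again (a)⇒(b) is trivial.

(b)⇒(c). For $\theta=0$ we have $c_j=\omega_j$. If $\omega_j\le0$ for some $j\ge\nu$, then for every large $N$ some optimal control has $\bar u_{N-j}=1$, and the AMP fails. Hence $\omega_j>0$ for $j\ge\nu$.

By Theorem 3.2, condition (3.2) holds. Suppose that $m>1$, and take $\theta=-1$. Fix $i\ge\nu$ with $i\equiv1\pmod m$, and choose $j\equiv1\pmod m$ with $N/2\le j\le N$. Then $\omega_j=\kappa_j=o(h)$, whereas $\omega_{j-i}\to m$. All weights are nonnegative, so (4.3) gives
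$$c_j\le2\omega_j-h\,\omega_i\omega_{j-i}<0$$
for large $N$. Thus $\bar u_{N-j}=1$ and the AMP fails. Hence $m=1$.

(c)⇒(a). Take $\xi=\nabla\varphi_0(\bar x)$ and change the control at a single index $j$ to a maximizer of $H$. By optimality, (4.2), and Lemmas 4.1 and 4.2,
$$0\le\varphi_0(x_N)-\varphi_0(\bar x_N)=-h\,\omega_{N-j}D_j+o(h)$$
uniformly in $j$. Since $\omega_j\to1$, we have $\inf_{j\ge\nu}\omega_j>0$, and the AMP follows. □

For a general method Lemma 4.2 is unavailable. Along proper controls it has a substitute for blocks of needles.

**Lemma 4.5** (blocks of needles). *Let the controls be proper. Then $\max|\bar x_{j+1}-\bar x_j|\to0$, the maximum being over $j,j+1\in J_N$. Moreover, there is a constant $C$ such that, for each fixed $L$ and all large $N$,*
$$\Big|\sum_{i\in B}\Phi_i-|B|\,\Psi_{j+1}\Big|\le C$$
*for all $j\in J_N$ and all intervals $B\subset J_N\cap[j-L,j+L]$.*

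*Proof.* Call a uniformly bounded family $(g_j)$ *slow* if $h\sum|g_{j+1}-g_j|\to0$. Products of slow families are slow. If $(g_j)$ is slow and the numbers $d_j$ have uniformly bounded partial sums, summation by parts shows that $h\sum d_jg_j\to0$, uniformly over intervals of summation.

By properness, for large $N$ the jumps of $\bar u$ larger than $2\varepsilon$ split $J_N$ into intervals of at least $L$ indices, where $L$ and $\varepsilon$ are arbitrary. Consequently $G(y_j,\bar u_j,t_j)$ is slow whenever $G$ is continuous, $(y_j)$ is bounded and $\max|y_{j+1}-y_j|\to0$.

Take $y_j:=x^0+h\sum_{i\le j}\bar f_i$. Then
$$\bar x_j-y_j=e_j+h\sum_{i\le j}(\omega_{j-i}-1)\big[f(y_i,\bar u_i,t_i)+O(|\bar x_i-y_i|)\big].$$
The first term in brackets is slow and contributes $o(1)$. Gronwall's inequality gives $\max|\bar x_j-y_j|\to0$. This proves the first claim and shows that $(A_j)$ is slow.

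For $z\in Z$, put $Y_i^z:=I+h\sum_{j\ge i}z^{j-N}\Phi_jA_j$. These matrices, like $\Psi_i$, have increments $O(h)$. By (2.1) and (4.1),
$$\Phi_i=\sum_{z\in Z}\mu_zz^{N-i}Y_i^z+O(h+|\kappa_{N-i}|).\tag{4.5}$$
Insert (4.5) into the definition of $Y_i^1$, and (2.1) into that of $\Psi_i$. Summation by parts removes the terms with $z\ne1$ and leaves
$$Y_i^1=I+h\sum_{j\ge i}Y_j^1A_j+o(1),\qquad\Psi_i=I+h\sum_{j\ge i}\Psi_jA_j+o(1).\tag{4.6}$$
Thus $Y_i^1=\Psi_i+o(1)$ uniformly.

Now sum (4.5) over $B$. The root $z=1$ contributes $|B|\Psi_{j+1}+o(1)$. Each other root contributes a bounded geometric sum times $Y_j^z$, plus $o(1)$. The remainders contribute at most a constant times $\sum|\kappa_i|+o(1)$. □

**Proof of Theorem 3.3.** Along a subsequence, the sets
$$\Omega_N:=\operatorname{co}\{\Psi_{j+1}\Delta_j(v)\mid j\in J_N,\ v\in U(t_j)\}$$
converge to a convex compact set $\Omega$. By Carathéodory's theorem, any $y\in\Omega$ is a limit of convex combinations
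$$y^N=\sum_{d=0}^n\gamma_d\Psi_{j_d+1}\Delta_{j_d}(v_d).$$

Fix $L$. By properness, each $j_d$ is an endpoint of an interval of $2(n+1)L$ indices on which $\bar u_i$ is within $o(1)$ of $\bar u_{j_d}$. Inside these intervals, choose successively pairwise disjoint blocks $B_d$ of $\lfloor\gamma_dL\rfloor$ consecutive indices. This is possible because each interval consists of $2(n+1)$ pieces of length $L$, and each earlier block meets at most two of them.

For $i\in B_d$, let $u_i$ be a point of $U(t_i)$ nearest to $v_d$. Elsewhere put $u_i=\bar u_i$. Then $\Delta_i(u_i)=\Delta_{j_d}(v_d)+o(1)$ on $B_d$, and Lemmas 4.1 and 4.5 give
$$x_N=\bar x_N+hL\big(y^N+O(1/L)+o(1)\big).$$
Since $L$ is arbitrary, Lemma 4.3 applies. By (4.2), $\max_jD_j=-\min_{y\in\Omega_N}\langle\xi,y\rangle\to0$. □

## 5. Proof of the order barrier

In this section the constants in all size estimates are absolute. We begin with the upper bound. Its proof is in the spirit of the complex-analytic bounds for the multiplicity of a zero at $1$ in [2]. Here no bound on the weights is given, so it has to be derived from their sign.

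**Lemma 5.1** (upper bound). *Suppose that a method with at most $k$ steps has nonnegative weights and spurious roots of modulus at most $r<1$. Then its order satisfies $q\le280\sqrt{k/(1-r)}$.*

*Proof.* Put $K:=k/(1-r)$ and
$$S:=\sup_{0<x\le4}x\,\omega(e^{-x})\in[1,\infty),\qquad F(w):=w^2\omega(e^{-w})-w.$$
By (2.2), $F$ has a zero of order at least $q+1$ at the origin. Nonnegativity of the weights gives
$$|\omega(e^{-w})|\le\frac S{\min\{\operatorname{Re}w,4\}}\qquad\text{for }\operatorname{Re}w>0.\tag{5.1}$$

*Step 1: $F$ is small near the origin.* Let $\delta:=q/(20K)$. Dahlquist's barrier gives $q\le k+1\le2k$, so $\delta\le(1-r)/10$.

The function $R(\zeta):=(1-\zeta)\omega(\zeta)$ is a polynomial of degree at most $k$ divided by $\prod_{i=1}^k(1-z_i\zeta)$. Here the $z_i$ are the spurious roots, padded with zeros. By (5.1), $|R|\le2S/\delta$ on the circle $|\zeta|=e^{-\delta}$. On that circle the Blaschke product
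$$B(\zeta):=\prod_{i=1}^k\frac{e^\delta\zeta-e^{-\delta}\bar z_i}{1-z_i\zeta}$$
has modulus one. The quotient $R/B$ is holomorphic outside the circle, including at infinity. Hence $|R|\le(2S/\delta)|B|$ there.

Put $t:=e^{2\delta}$, so that $t-1\le5\delta/2$ and $1-rt\ge(1-r)/2$. On $|\zeta|=e^\delta$, each factor of $B$ has modulus at most
$$\frac{t-r}{1-rt}\le1+\frac{2(t-1)}{1-rt}\le1+\frac{10\delta}{1-r}.$$
Therefore $|R|\le2Se^{q/2}/\delta$ for $|\zeta|\le e^\delta$. For $|w|\le\delta$ we have $|w|\le2|1-e^{-w}|$, and so $|F(w)|\le5Se^{q/2}$. With $\eta:=\delta/e$, the Schwarz lemma gives
$$|F(w)|\le5Se^{-q/2}|w|/\eta\qquad\text{for }|w|\le\eta.\tag{5.2}$$

*Step 2: propagation of smallness.* On the disc $|w-4|\le4$ we have $|w|^2\le8\operatorname{Re}w$, so (5.1) gives $|F|\le24S$. The boundary arc on which $|w|\le\eta$ has length at least $2\eta$. By the Poisson formula, its harmonic measure at an interior point $w$ with $|w|\ge\eta$ is at least
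$$2\eta\,\frac{8\operatorname{Re}w-|w|^2}{8\pi(2|w|)^2}=\frac\eta{16\pi}\Big(8\operatorname{Re}\frac1w-1\Big).$$
At such points, (5.2) and the two-constants theorem yield
$$|F(w)|\le24S\exp\Big(-\tau\Big(8\operatorname{Re}\frac1w-1\Big)\Big),\qquad\tau:=\frac{q\eta}{32\pi}=\frac{q^2}{640\pi eK}.\tag{5.3}$$

*Step 3: a bound on $S$.* Suppose that $\tau\ge14$. For $\eta\le x\le4$, (5.3) gives
$$|F(x)|/x\le24Se^{-4\tau/x}/x\le6S/\tau.$$
For $0<x\le\eta$, (5.2) gives $|F(x)|/x\le10S/(q\eta)\le S/\tau$. Since $x\,\omega(e^{-x})=1+F(x)/x$, we obtain $S\le1+6S/\tau$. Thus $S\le2$.

*Step 4: periodicity.* The points $w_\pm:=4\pm\pi\mathrm i$ satisfy $e^{-w_+}=e^{-w_-}$. Hence
$$\frac{F(w_+)}{w_+^2}-\frac{F(w_-)}{w_-^2}=\frac1{w_-}-\frac1{w_+}=\frac{2\pi\mathrm i}{|w_+|^2}.$$
Since $8\operatorname{Re}(1/w_\pm)-1>1/5$, estimate (5.3) gives $2\pi\le96e^{-14/5}<6$, which is false. Therefore $\tau<14$, and so $q\le280\sqrt K$. □

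For the lower bounds we perturb the trapezoidal rule. Let $\Gamma(\zeta)=\sum\gamma_j\zeta^j$ be a real rational function of degree at most $k-1$, with all poles in $|\zeta|\ge1/r$. A pole at infinity is allowed. Written in lowest terms,
$$\omega(\zeta)=\frac{1+\zeta}{2(1-\zeta)}+\Gamma(\zeta)$$
defines a method with at most $k$ steps and spurious roots of modulus at most $r$. Its weights are
$$\omega_0=\tfrac12+\gamma_0,\qquad\omega_j=1+\gamma_j\quad(j\ge1).$$
By (2.2), its order is at least $q$ if $\Gamma-g$ vanishes to order $q-1$ at $\zeta=1$, where
$$g(\zeta):=\frac1{\log(1/\zeta)}-\frac{1+\zeta}{2(1-\zeta)}.$$
The function $g$ is holomorphic for $|\zeta-1|<1$, and $g(1)=0$.

The first construction adapts the classical duality argument for positive quadrature; cf. [19].

**Lemma 5.2** (methods of Adams type). *For every $k$ there is an explicit AMP-stable method with at most $k$ steps, no nonzero spurious roots, and order at least $c\sqrt k$.*

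*Proof.* For $k=1$ take the Euler method. Let $k\ge2$, let $d:=\lfloor c\sqrt k\rfloor$ with $c$ small, and put $\vartheta:=2d^2/k\le1/2$. The series $g(e^w)=\sum_{i\ge1}g_iw^i$ has radius of convergence $2\pi$, so its coefficients are bounded. On real polynomials of degree at most $d$, define
$$\ell(P):=\sum_{i\ge1}g_iP^{(i)}(0)+\tfrac12\big(P(0)-P(1)\big).$$

Markov's inequality gives $|\ell(P)|\le C\vartheta\max_{[0,k]}|P|$. It also gives $\max_{[0,k]}|P|\le2\max_{1\le j<k}|P(j)|$, because every point of $[0,k]$ is within distance one of these integers. By the Hahn–Banach theorem,
$$\ell(P)=\sum_{j=1}^{k-1}\gamma_j'P(j)\qquad\text{with}\qquad\sum|\gamma_j'|\le2C\vartheta<1.$$

Take $\Gamma(\zeta):=(\zeta-1)/2+\sum\gamma_j'\zeta^j$. Then $\omega_0=0$, and all other weights are positive. Testing with $P(x)=x^i$, $0\le i\le d$, shows that $\Gamma(e^w)-g(e^w)$ vanishes to order $d+1$ at $w=0$. The method therefore has order at least $d+2$. □

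To gain the factor $(1-r)^{-1/2}$, we need a variant of the Halász lemma on the disc $E:=\{y\in\mathbb C:|y|^2\le\operatorname{Re}y\}$.

**Lemma 5.3** (auxiliary polynomials). *For every $m\ge1$ there is a real polynomial $Q$ of degree at most $m$ such that $Q(1)=0$, $|Q|\le1$ on $E$, and $|Q(y)-1|\le C|y|/m$ for $|y|\le1/2$.*

*Proof.* For bounded $m$ take $Q(y)=1-y$. For large $m$, let $Q_0$ be a real Halász polynomial of degree at most $m-1$. By Carathéodory's inequality, its nonconstant coefficients are $O(1/m)$. Hence, for $|y|\le1/2$,
$$Q_0(y)=1+O(|y|/m),\qquad|Q_0(y)|^2=1+2Q_0'(0)\operatorname{Re}y+O(|y|^2/m).$$
On the part of $E$ with $|y|>1/2$, we have $\operatorname{Re}y\ge1/4$ and $|Q_0|^2\le1+O(1/m)$. Thus $|Q_0(y)|^2\le1+b\operatorname{Re}y$ throughout $E$, where $b=C_1/m$ with $C_1$ absolute.

For $m\ge C_1$ we also have $|1-by|^2\le1-b\operatorname{Re}y$ on $E$. Take $Q(y):=(1-by)Q_0(y)$. □

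**Lemma 5.4** (methods with a multiple spurious root). *There is an absolute constant $\eta_0>0$ with the following property. Let $d,m\ge1$ be integers such that*
$$dm\le k-1,\qquad\eta:=(1-r)(1+d/m)\le\eta_0.$$
*Then there are AMP-stable methods with at most $k$ steps and spurious roots of modulus at most $r$, one of order at least $d+2$ and an explicit one of order at least $d+1$.*

*Proof.* With $Q$ from Lemma 5.3, put
$$y(\zeta):=\frac{1-r}{1-r\zeta},\qquad W(\zeta):=Q(y(\zeta))^d.$$
The only pole of $W$ is $1/r$, and its order is at most $k-1$. Also $W(\infty)=1$, and $W$ vanishes to order at least $d$ at $1$. For $|\zeta|\le1$ we have $\operatorname{Re}(1/y)\ge1$, so $y\in E$ and $|W|\le1$.

We claim that, for small $\eta_0$,
$$|W(\zeta)-1|\le\frac{C\eta}{|1-\zeta|}\qquad\text{if }|\zeta|\le1\text{ or }|1-\zeta|\ge\tfrac14.\tag{5.4}$$
If $|1-\zeta|\ge8(1-r)$, then $|y|\le4(1-r)/|1-\zeta|\le1/2$, and hence $d|Q(y)-1|\le C\eta/|1-\zeta|$. In the unit disc we now use $|Q^d-1|\le d|Q-1|$. For $|1-\zeta|\ge1/4$ we use $|Q^d-1|\le e^{d|Q-1|}-1$. At the remaining points of the unit disc, $|1-\zeta|<8(1-r)$ and the bound $|W-1|\le2$ suffices. This proves (5.4). In particular, all zeros of $W$ lie in $|\zeta-1|<1/4$.

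Let $G(\zeta):=g(\zeta)/(1-\zeta)$, and let $\Pi$ be the sum of the principal parts of $G/W$ at the zeros of $W$. Define
$$\Gamma(\zeta):=(1-\zeta)W(\zeta)\Pi(\zeta).$$
This is a real rational function, bounded at infinity. The zeros of $W$ cancel the poles of $\Pi$, so its only possible pole is $1/r$, of order at most $k-1$. The difference
$$g-\Gamma=(1-\zeta)W\,(G/W-\Pi)$$
vanishes to order at least $d+1$ at $1$. The corresponding method has order at least $d+2$.

It remains to check the weights. On the annulus $1/4\le|\zeta-1|\le1/2$, the function $G/W-G$ is $O(\eta)$ by (5.4). Its Laurent decomposition is $\Pi+\Pi_+$, where $\Pi_+$ is holomorphic for $|\zeta-1|\le1/2$. Cauchy's formula gives
$$\Pi=O(\eta)\ \text{ for }|\zeta-1|\ge\tfrac13,\qquad\Pi_+=O(\eta)\ \text{ for }|\zeta-1|\le\tfrac13.$$
In the second region,
$$\Gamma=(1-\zeta)\big(G(1-W)-W\Pi_+\big).$$
Together with (5.4) and $|W|\le1$, these estimates give $\Gamma=O(\eta)$ on the whole unit disc. Thus $\gamma_j=O(\eta)$ uniformly in $j$, and all weights are positive.

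For the explicit method, replace $\Gamma$ by
$$\Gamma-\big(\tfrac12+\gamma_0\big)W/W(0).$$
Now $\omega_0=0$, the degree is still at most $k-1$, and the order is at least $d+1$. By (5.4), $W(0)=1+O(\eta)$. The nonconstant Taylor coefficients of $W$ are bounded by the mean of $|W-1|$ on the unit circle. This mean is $O(\sqrt\eta)$, because $|W-1|\le\min\{2,C\eta/|1-\zeta|\}$. Hence $\omega_j=1+O(\sqrt\eta)>0$ for all $j\ge1$. □

**Completing the proof of Theorem 3.4.** The upper bound follows from Lemma 5.1 and Dahlquist's bound $q\le k+1$. For $k=1$, the Euler and trapezoidal methods give the other assertions. Let $k\ge2$.

If $1-r>\eta_0/8$, the lower bound follows from Lemma 5.2. Otherwise put
$$d:=\min\Big\{k-1,\Big\lfloor\sqrt{\frac{\eta_0k}{8(1-r)}}\Big\rfloor\Big\}\ge1,\qquad m:=\Big\lfloor\frac{k-1}d\Big\rfloor\ge\frac k{4d}.$$
Then $(1-r)(1+d/m)\le(1-r)(1+4d^2/k)\le\eta_0$. Lemma 5.4 gives an explicit method of order at least
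$$d+1\ge\min\Big\{k,\sqrt{\frac{\eta_0k}{8(1-r)}}\Big\}.$$
If $k(1-r)\le\eta_0/8$, then $d=k-1$, and the two methods of Lemma 5.4 have orders $k+1$ and $k$. □

## 6. Examples

The first example shows that a failure of the mean AMP can also change the limit of the optimal values.

**Example 6.1** (violation of the AMP for the Milne–Simpson method). Consider
$$x_j=x_{j-2}+\tfrac h3(f_j+4f_{j-1}+f_{j-2}).$$
Its weights $\frac13,\frac43,\frac23,\frac43,\frac23,\dots$ are positive, but $\mu_{-1}=-1/3$. For $(Q_{-3})$, formula (4.4) gives, up to an error $O(h+|\kappa_j|)$,
$$c_j=\tfrac23-\tfrac43jh\ \text{ for even }j,\qquad c_j=\tfrac43+\tfrac43jh\ \text{ for odd }j.$$
Every optimal control therefore alternates between $0$ and $1$ for $t_j<1/2-O(h)$. The optimal values converge to
$$\frac12\int_{1/2}^1\Big(\frac23-\frac43s\Big)\,ds=-\frac1{12},$$
whereas the continuous problem has value $0$.

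The mean AMP fails in the same way for all of Dahlquist's optimal methods.

**Corollary 6.2.** *If all roots of $\rho$ have modulus one and the order exceeds two, then the mean AMP fails for some $(Q_\theta)$. This includes every $k$-step method of order $k+2$.*

*Proof.* Otherwise Theorem 3.2 gives $\rho(z)=z^k-1$ and $\omega(\zeta)=k/(1-\zeta^k)+\mathrm{const}$. The coefficient of $w^2$ in $w\,\omega(e^{-w})$ is then $k^2/12\ne0$, so the order is at most two. □

**Example 6.3** (mean AMP without strong stability). The third-order method
$$x_j=x_{j-2}+\tfrac h3(2f_j+f_{j-1}+4f_{j-2}-f_{j-3})$$
has $Z=\{1,-1\}$ and $\mu_{-1}=1$. It satisfies the mean AMP for all problems, although it meets neither of Taubert's conditions. The leapfrog method has the same set $Z$ but $\mu_{-1}=-1$, so it violates the mean AMP for some $(Q_\theta)$.

**Example 6.4** (Adams–Bashforth and BDF methods). The Adams–Bashforth methods and the BDF methods with $k\le6$ are strongly stable, so they satisfy the mean AMP. The signs of their weights follow from the work of Spijker [17] and Lóczi [12]. Combined with Theorem 3.1, these results show that all six BDF methods are AMP-stable, and that an Adams–Bashforth method is AMP-stable exactly when $k\le3$.

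For $k=4$ the Adams–Bashforth weights are $0,\frac{55}{24},-\frac16,\frac{11}8,1,1,\dots$. In $(Q_0)$, the optimal control then *minimizes* $H$ at $t_{N-2}$.

More generally, with zero starting data the discretization of $(Q_0)$ has value $h\sum_{j\le N}\min\{\omega_j,0\}$. A single negative weight thus limits the convergence of optimal values to first order. Consequently, Lemma 5.1 also bounds the order of every strongly stable method whose error in this optimal value is $o(h)$.
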